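# Uniqueness of Double Coupled Canonical Polyadic Decomposition up to the Parameter Count

Claude

*Autonomous unpublished manuscript*

***Abstract*** — Double coupled canonical polyadic decomposition (DC-CPD) describes the second-order statistics of $M$ datasets, each a mixture of $R$ sources on $N$ channels, by $M^2$ tensors of size $N\times N\times T$. Gong, Lin, Cong and De Lathauwer showed that it is unique and algebraically computable under a condition that needs $R\le T$ and stops near $R=N^2/\sqrt2$. We obtain the same conclusions under a weaker deterministic condition, and show that its generic range is optimal: for $N\ge3$ and $T\ge R$, DC-CPD is generically unique if and only if $R<N^2-2(N-1)/M$. We then drop the assumption $T\ge R$. For all $N,M\ge2$ and $T\ge1$, the largest generically identifiable number of sources equals
$$\min\Big\{\frac{MTN^2}{MT+2(N-1)},\;N^2-\frac{2(N-1)}{M}\Big\}$$
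up to an absolute additive constant. In particular, one covariance matrix per pair of datasets identifies on the order of $N^2$ sources once $M\ge N$.

## I. Introduction

Canonical polyadic decomposition (CPD) can separate more sources than there are sensors, because it stays unique when its factor matrices are wide. A generic $N\times N\times T$ CPD with $R\le T$ terms is unique for $R\le(N-1)^2$ [3]. Algebraic algorithms for this setting are given in [4]–[6], and polynomial-time guarantees in [7], [8]. For general $T$, the bounds in [9]–[12] approach the parameter count, with a gap that grows with the dimensions.

Joint blind source separation (J-BSS) treats several dependent datasets together, which leads to coupled decompositions. Coupling in one mode is analyzed in [13], and J-BSS of stationary sources is related to CPD in [14]. Gong, Lin, Cong and De Lathauwer [1] formulated second-order J-BSS as a double coupled CPD (DC-CPD). Their main result [1, Th. 2] gives uniqueness and an algebraic algorithm by applying a coupled rank-1 detection mapping to pairs of tensors. They relaxed its condition in [2] with mappings of higher order.

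This approach has two limits. It needs third factor matrices of full column rank, hence $R\le T$. Moreover, a test for a common rank-1 column space cannot work beyond $R=N^2-N$, whatever its order (Subsection V.A). To our knowledge, the number of sources that DC-CPD can actually identify has not been determined. We determine it exactly for $T\ge R$, and up to an absolute constant for every $T$.

Section II states the problem. Section III gives the deterministic condition and the algorithm (*Theorem 1*), followed by the exact generic bound (*Theorem 2*). Section IV treats arbitrary $T$ (*Theorem 3*). Section V compares the bounds, and Section VI concludes. The null space construction of Section III is a coupled version of those in [5]–[7], and the splitting rules of Section IV are adapted from [9], [10]. We use theorems of Esterov [15] and of Massarenti and Mella [16], which are stated where needed.

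*Notation:* The outer product is $\otimes$, complex conjugation is $(\cdot)^*$, and $\varepsilon_i$ is the $i$th unit vector. We call $\varepsilon_i\otimes\varepsilon_j$ the *cell* $(i,j)$. Constants in $O(\cdot)$ are absolute. Throughout, $N,M\ge2$, dataset indices are read modulo $M$, and
$$d\triangleq N-1,\qquad k\triangleq N^2-R .$$

## II. Problem Formulation

### A. DC-CPD

We consider an $M\times M$ grid of tensors $\mathcal T^{(m,n)}=[\![A^{(m)},A^{(n)*},C^{(m,n)}]\!]_R$, with $A^{(m)}\in\mathbb C^{N\times R}$ and $C^{(m,n)}\in\mathbb C^{T\times R}$. As in [1], we assume the conjugated symmetry $C^{(n,m)}=C^{(m,n)*}$. Write $b_r^{(n)}=a_r^{(n)*}$. The $t$th frontal slice of $\mathcal T^{(m,n)}$, indexed by $e=(m,n,t)$, is
$$T_e=\sum_{r=1}^R c_{r,e}\;a_r^{(m)}\otimes b_r^{(n)} .\tag{1}$$
The summands with fixed $r$ form a double coupled rank-1 term. We call (1) *unique* if every such decomposition with at most $R$ terms consists of the same terms. In that case $R$ is minimal. We put
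$$U_{mn}\triangleq\operatorname{span}\{a_r^{(m)}\otimes b_r^{(n)}:1\le r\le R\}.$$

### B. Generic uniqueness

A property is *generic* if it holds for Lebesgue almost all factor matrices. In the *complexified model* we drop the relations $b_r^{(n)}=a_r^{(n)*}$ and $C^{(n,m)}=C^{(m,n)*}$. The original parameter space is a real form of the complexified one, so a nonzero polynomial on the latter is nonzero almost everywhere on the former. Hence a property that holds on a nonempty Zariski open set of the complexified model is generic.

The parameter count for (1) is
$$\rho\triangleq\min\Big\{\frac{MTN^2}{MT+2d},\;N^2-\frac{2d}{M}\Big\}.\tag{2}$$

*Proposition 1:* If $R>\rho$, then (1) is almost surely not unique.

*Proof:* A term depends on $M^2T+2Md$ real parameters, and the data have $M^2TN^2$ real coordinates. If $R$ exceeds the first number in (2), the map from terms to data therefore goes to a space of smaller dimension.

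Otherwise $R<N^2$ and $Mk<2d$. The lines spanned by the $a_r^{(m)}$ depend on $2MdR$ real parameters, while the spaces $U_{mn}$ depend on at most $M^2kR<2MdR$. Any other set of lines with the same spaces gives another decomposition.

In both cases, the constant rank theorem gives a positive-dimensional fiber through almost every point. ∎

## III. Algebraic Algorithm

### A. Basic assumptions

In this section we assume, as in [1], that all matrices $C^{(m,n)}$ and all Khatri–Rao products $A^{(m)}\odot A^{(n)*}$ have full column rank. Then $U_{mn}$ has dimension $R$. It is spanned by the slices of $\mathcal T^{(m,n)}$, so it is known from the data.

### B. Rank-1 detection on the whole grid

*Definition 1:* Let $\ell\ge1$. Consider tensors with $\ell$ modes of type $V_m$ and $\ell$ modes of type $W_n$ for every $m$ and $n$, all of size $N$, that are symmetric in the modes of each type. The space $\mathcal N_\ell$ consists of those whose matrix slices along one $V_m$ mode and one $W_n$ mode lie in $U_{mn}$, for all $m,n$.

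This space is defined by linear equations in the tensor entries. It contains
$$z_r\triangleq\bigotimes_m\big(a_r^{(m)}\big)^{\otimes\ell}\otimes\bigotimes_n\big(b_r^{(n)}\big)^{\otimes \ell},\qquad r=1,\dots,R .$$

***Theorem 1:*** Under the basic assumptions, suppose that $\dim\mathcal N_\ell=R$ for some $\ell\ge1$. Then:

- the number of terms in (1) is minimal;
- the DC-CPD is unique;
- it can be computed by linear equations, rank-1 approximations and one generalized eigenvalue decomposition (GEVD).

The hypothesis of [1, Th. 2] implies $\dim\mathcal N_2=R$.

The proof has three steps.

*(i) Reduce to an overdetermined CPD.* Write $z_r=u_r\otimes v_r$ with $u_r=a_r^{(1)}\otimes b_r^{(1)}$. The $u_r$ are linearly independent. So are the $v_r$, since they have the factors $a_r^{(2)}\otimes b_r^{(2)}$. Thus the $z_r$ form a basis of $\mathcal N_\ell$.

Stacking any computed basis gives a tensor $\sum_r u_r\otimes v_r\otimes f_r$ with three factor matrices of full column rank. A GEVD yields its terms [17], and with them all $a_r^{(m)}$ up to scaling. The coefficients follow linearly from (1).

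*(ii) Show minimality and uniqueness.* Since $\dim U_{mn}=R$, a decomposition with at most $R$ terms has exactly $R$ terms and the same spaces $U_{mn}$. Its product tensors $z'_r$ are then $R$ independent elements of $\mathcal N_\ell$. The rank of the matrix $\sum_r\lambda_ru_r\otimes v_r$ is the number of nonzero $\lambda_r$. So the $z_r'$ are the $z_r$ up to order and scaling, and the two decompositions agree.

*(iii) Compare with [1].* The hypothesis of [1, Th. 2] is that, for all $m$ and $g\ne h$, the tensors
$$\big(a_t^{(m)}\otimes a_r^{(m)}-a_r^{(m)}\otimes a_t^{(m)}\big)\otimes b_t^{(g)}\otimes b_r^{(h)},\qquad t\ne r,$$
are linearly independent. Equivalently, every element of $U_{mg}\otimes U_{mh}$ that is symmetric in its two $V_m$ modes is a combination of the tensors $a_r^{(m)}\otimes b_r^{(g)}\otimes a_r^{(m)}\otimes b_r^{(h)}$. Applying this to $a_r^{(m)}\otimes b_r^{(g)}\otimes a_r^{(m)}\otimes y$, and then using conjugated symmetry, we get
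$$a_r^{(m)}\otimes y\in U_{mn}\Rightarrow y\in\mathbb Cb_r^{(n)},\qquad x\otimes b_r^{(n)}\in U_{mn}\Rightarrow x\in\mathbb Ca_r^{(m)}.\tag{3}$$

The hypothesis also shows that any $z\in\mathcal N_2$ has the form $\sum_r u_r\otimes a_r^{(1)}\otimes b_r^{(2)}\otimes w_r$. As the $u_r$ are independent, each $a_r^{(1)}\otimes b_r^{(2)}\otimes w_r$ inherits the slice conditions. By (3), every fiber of $w_r$ is a multiple of the corresponding $a_r^{(m)}$ or $b_r^{(n)}$. Hence $z$ is a combination of the $z_r$. ∎

TABLE I. ALGEBRAIC DC-CPD ON THE WHOLE GRID

| Step | Operation |
|---|---|
| 1 | Compute each $U_{mn}$ from the slices of $\mathcal T^{(m,n)}$. |
| 2 | Increase $\ell$ until $\dim\mathcal N_\ell=R$, and compute a basis. |
| 3 | Stack the basis as in (i), and find the $z_r$ by GEVD. |
| 4 | Factor each $z_r$, and solve (1) for the $c_{r,e}$. |

### C. The exact generic bound

***Theorem 2:*** Let $N\ge3$ and $T\ge R$. The DC-CPD is generically unique if and only if
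$$M(N^2-R)>2(N-1).\tag{4}$$
When (4) holds, the condition of *Theorem 1* holds generically with $\ell=N$.

The idea, familiar from the trisecant lemma [18], is to choose equations first and to pick the sources among their roots.

Let $\Gamma$ be the bipartite multigraph with vertices $V_1,\dots,V_M,W_1,\dots,W_M$ and an edge $V_mW_{m+\delta}$ for each $m$ and each $\delta=0,\dots,2d-1$. It is $2d$-regular. The number $k_{mn}$ of edges $V_mW_n$ is $\lfloor2d/M\rfloor$ or $\lceil2d/M\rceil$, and the first value occurs.

Attach a general bilinear form in $(x_m,y_n)$ to each edge $V_mW_n$. Let $Z\subset(\mathbb P^d)^{2M}$ be the set of common roots. By Bertini's theorem, there are finitely many roots and all are simple.

*Lemma 1:* Let $d\ge2$.

(a) The matrices $x_m\otimes y_n$ given by the roots span a space of dimension $N^2-k_{mn}$, and any $N^2-k_{mn}$ roots give a basis.

(b) Fix a multidegree with all entries at least $d$. Evaluation at the roots identifies the polynomials of this multidegree, modulo the ideal of the forms, with $\mathbb C^{|Z|}$.

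The proof is in Appendix I.

*Proof of Theorem 2:* Assume (4). Then $k_{mn}\le k$ for all pairs $(m,n)$, with strict inequality for some pair. Take any $R$ roots as the sources of the complexified model. By *Lemma 1*(a), every $U_{mn}$ has dimension $R$. For the pair with strict inequality, no further root has $x_m\otimes y_n\in U_{mn}$. So some bilinear form $H$ vanishes on this $U_{mn}$ and at no further root.

Let $I$ be the ideal generated by all bilinear forms that vanish on the spaces $U_{mn}$. Then $\mathcal N_N$ is the annihilator of the part of $I$ of multidegree $(N,\dots,N)$. The ideal $I$ contains $H$ and the forms defining $Z$. By *Lemma 1*(b), the multiples of $H$ of this multidegree give all functions on $Z$ that vanish at the sources. Thus $\dim\mathcal N_N\le R$, and equality holds by step (i).

The conditions $\dim U_{mn}=R$ and $\dim\mathcal N_N\le R$ are together Zariski open, so they are generic. For $T\ge R$, the $C^{(m,n)}$ generically have full column rank. This proves sufficiency.

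If $Mk<2d$, *Proposition 1* applies. It remains to treat $Mk=2d$, where all $k_{mn}=k$. Call a system of forms *real* if it is invariant under conjugating the coefficients and exchanging $x_m$ with $y_m$ for all $m$. Call a root *real* if $y_m=x_m^*$ for all $m$.

Appendix II constructs a real system with more than $R$ simple real roots. These persist under small real perturbations, so we may assume that *Lemma 1* holds for the system. Take $R$ real roots as sources. The forms then span the annihilators of the $U_{mn}$. By *Lemma 1*(a), replacing one source by another real root preserves every $U_{mn}$, and so gives a second decomposition. By the implicit function theorem, the extra root and this exchange persist when the sources are perturbed. Uniqueness therefore fails on a nonempty open set. ∎

## IV. Uniqueness for Any Number of Slices

We now drop the basic assumptions of Section III.

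***Theorem 3:*** There is an absolute constant $C$ such that the following holds for all $N,M\ge2$ and $T\ge1$. The DC-CPD is generically unique if
$$R\le\rho-C,\tag{5}$$
and almost surely not unique if $R>\rho$. It is also generically unique if
$$R<MT\,\min\Big\{\Big\lfloor\frac{N^2-R-1}{2(N-1)}\Big\rfloor,\Big\lfloor\frac{N-1}2\Big\rfloor\Big\}.\tag{6}$$

The negative statement is *Proposition 1*. For the positive statements, we reduce uniqueness to a linear system and split that system into pieces with almost no surplus equations.

### A. Reduction to a linear system

Differentiating (1), and eliminating the derivatives of the coefficients, gives
$$\sum_r c_{r,e}\big(x_r^{(m)}\otimes b_r^{(n)}+a_r^{(m)}\otimes y_r^{(n)}\big)\in U_{mn}\quad\text{for all }e=(m,n,t).\tag{7}$$

We partition the slices into $L\triangleq MT$ *layers*. Layer $(t-1)M+\delta$, with $0\le\delta<M$, consists of the slices $(m,m+\delta,t)$. We call $\delta$ its *offset*. A layer contains each $m$ and each $n$ once.

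*Definition 2:* Fix a set of layers. A *block* $[p,q;s,f,g]$ of *cost* $\kappa$, where $0\le\kappa\le pq-s$, has $s$ full, $f$ left, $g$ right and $pq-\kappa-s$ passive items.

- Item $r$ has vectors $a_r^{(m)}\in\mathbb C^p$, $b_r^{(n)}\in\mathbb C^q$ and coefficients $c_{r,e}$.
- Full and left items have unknowns $x_r^{(m)}$. Full and right items have unknowns $y_r^{(n)}$. The other unknowns in (7) are set to zero.
- $U_{mn}$ is spanned by the $a_r^{(m)}\otimes b_r^{(n)}$ of the full and passive items.

The block is *rigid* if, for some vectors and coefficients, every $U_{mn}$ has dimension $pq-\kappa$, and (7) on the given layers has only trivial solutions. Trivial means that the unknowns of left and right items vanish, and that $x_r^{(m)}\in\mathbb Ca_r^{(m)}$ and $y_r^{(n)}\in\mathbb Cb_r^{(n)}$ for full items.

These are maximal rank conditions. If one choice of vectors and coefficients works, a generic choice works.

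*Proposition 2:* If $[N,N;R+1,0,0]$ is rigid at cost $k-1$ on all $L$ layers, then (1) is generically unique.

*Proof:* We use [16, Th. 1.5]. Let $X\subset\mathbb P^P$ be irreducible and nondegenerate, of dimension $\nu$, with generically finite Gauss map. Suppose that $(R+1)\nu+R\le P$ and that its $(R+1)$th secant variety has dimension $(R+1)\nu+R$. Then a general point of the $R$th secant variety lies on exactly one $(R-1)$-plane spanned by $R$ points of $X$. Since $R\le P-\nu$, the trisecant lemma [18] shows that this plane contains no other point of $X$.

Let $X$ be the projective closure of the set of complexified rank-1 terms. It is irreducible and nondegenerate. Its affine tangent space at a general term consists of the tuples
$$\big(\gamma_e\,a^{(m)}\otimes b^{(n)}+c_e\,x^{(m)}\otimes b^{(n)}+c_e\,a^{(m)}\otimes y^{(n)}\big)_e .$$
Rigidity says that $R+1$ general tangent spaces are independent. By Terracini's lemma, both dimension hypotheses hold.

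Each $m$ and each $n$ occurs in at least two slices. So the tangent vectors supported on the single slice $e$ are the multiples of $a^{(m)}\otimes b^{(n)}$, and the tangent space determines all these lines.

For two slices $e=(m,n,t)$ and $e'=(m,n',t')$, reduce the first mode modulo $a^{(m)}$. The components become $c_ex^{(m)}\otimes b^{(n)}$ and $c_{e'}x^{(m)}\otimes b^{(n')}$, which determines $c_e/c_{e'}$. The same holds for slices sharing $n$. Thus the tangent space determines the term up to scale, and the Gauss map is generically injective. ∎

### B. Rigid blocks

The *transpose* of $[p,q;s,f,g]$ is $[q,p;s,g,f]$. *Lemmas 2–4* use only that a layer contains each $m$ and each $n$ once, so they also hold in transposed form.

*Lemma 2:*

(a) Rigidity is preserved if a full item is made passive. It is also preserved if a passive item is deleted, which raises the cost by one.

(b) Let the blocks $[p,q;s_i,f_i,g_i]$ be rigid at the same cost $\kappa$ on disjoint sets of layers, with $\sum s_i\le pq-\kappa$. Then $[p,q;\sum s_i,\sum f_i,\sum g_i]$ is rigid at cost $\kappa$ on the union.

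(c) Let $[p_1,q;s_1,f+s_2,g_1]$ and $[p_2,q;s_2,f+s_1,g_2]$ be rigid on the same layers, at costs $\kappa_1$ and $\kappa_2$. Then $[p_1+p_2,q;s_1+s_2,f,g_1+g_2]$ is rigid at cost $\kappa_1+\kappa_2$.

*Proof:* Part (a) is immediate. For (b), set the coefficients of each group of items to zero outside its own layers. Its full items then act as passive items on the other layers.

For (c), put the vectors $a_r^{(m)}$ of the full, right and passive items of the $i$th block in the $i$th summand of $\mathbb C^{p_1}\oplus\mathbb C^{p_2}$. Then (7) is a direct sum of two systems, and a full item of one appears as a left item of the other.

In both (b) and (c), a generic choice of the shared data works for all parts at once. ∎

We call (c) *splitting the rows*, and its transpose *splitting the columns*. On a single layer, the following blocks are rigid:
$$[p,q;1,0,0]\ \text{ at cost }p+q-2,\qquad [1,q;0,f,0]\ \text{ at any cost }\kappa\in[f,q].\tag{8}$$
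For the first, take the full item at cell $(1,1)$ and passive items at all cells $(i,j)$ with $i,j\ge2$. For the second, take distinct unit vectors $b_r$. By *Lemma 2*(b), on $D$ layers,
$$[1,q;0,jD,0]\ \text{ is rigid at cost } j\quad(0\le j\le q).\tag{9}$$

*Lemma 3:* On $D\ge2$ layers, if $p\ge2j$ and $q\ge2j+D-2$, then $[p,q;jD,0,0]$ is rigid at cost $j(p+q-2)$.

*Proof:* We first show that $[2,2;0,D,D]$ is rigid at cost 4. Number the layers, left items and right items by $l\in\mathbb Z_D$. Give left item $l$ coefficient 1 on layer $l$, and right item $l$ coefficient 1 on layers $l$ and $l+1$. All other coefficients are zero. Take pairwise independent vectors $a_l$ and pairwise independent vectors $b_l$, the same for all datasets. Layer $l$ gives
$$x_l^{(m)}\otimes b_l+a_l\otimes y_l^{(n)}+a_{l-1}\otimes y_{l-1}^{(n)}=0 .$$
Hence $y_l^{(n)}\in\mathbb Cb_l\cap\mathbb Cb_{l+1}=0$, and then $x_l^{(m)}=0$.

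Splitting the columns into $i$ such blocks and $q'-2i$ blocks $[2,1;0,0,D]$, we find that
$$[2,q';0,iD,D]\ \text{ is rigid at cost }q'+2i\quad(q'\ge2i).\tag{10}$$

Now use induction on $j$, the case $j=0$ being trivial. Put $i=j-1$. Split off two rows holding $D$ full items, and split the columns of each part. We obtain the following blocks.

| Block | Cost | Reason |
|---|---|---|
| $[2,D;D,0,0]$ | $D$ | (8) and *Lemma 2*(b) |
| $[2,q-D;0,iD,D]$ | $q-D+2i$ | (10) |
| $[p-2,2;0,D,iD]$ | $p-2+2i$ | (10), transposed |
| $[p-2,q-2;iD,0,0]$ | $i(p+q-6)$ | induction |

The costs add up to $j(p+q-2)$. ∎

*Lemma 4:* On $D\ge4$ layers, let $f\le q-2$, $g\le p-2$, and suppose that
$$\kappa\triangleq\lceil(pf+qg)/(D-2)\rceil\ge\max\{p,q\}.$$
Then $[p,q;0,f,g]$ is rigid at cost $\kappa$.

*Proof:* Give the left items $D'=\lceil pf/\kappa\rceil\le f$ layers, and the right items $\lceil qg/\kappa\rceil\le g$ other layers. This uses at most $D$ layers, and $\kappa\le pq$. By *Lemma 2*(a), (b) and transposition, it suffices to show that $[p,q;0,f,0]$, with $f\ge1$, is rigid on $D'$ layers at cost $\lceil pf/D'\rceil\le\kappa$.

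Take $b_r^{(n)}=\varepsilon_r$, so that the $i$th entry of $x_r^{(m)}$ multiplies cell $(i,r)$. Read these $pf$ cells row by row, and cut the list into runs of length $D'$, the last possibly shorter. The cells of a run lie in distinct columns and in at most two consecutive rows.

If a run meets rows $i$ and $i+1$, add the cells $(i,j)$ and $(i+1,j)$ to it, where $j\in\{f+1,f+2\}$ has the parity of $i$. The enlarged runs are disjoint, and each is connected by moves within rows and columns.

As passive items, take the differences of cells along a spanning tree of each enlarged run, together with all cells outside the runs. These matrices have rank 1 and are independent. Modulo their span, (7) separates into one system per run:
$$\sum_{(i,r)\text{ in the run}}c_{r,e}\,x^{(m)}_{r,i}=0 .$$
The sum involves at most $D'$ distinct items, each once. Giving each its own layer forces the unknowns to vanish. Generic coefficients do so for all runs at once. ∎

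*Lemma 3* only produces numbers of items divisible by $D$. The next lemma has no such restriction. It uses the coupling, through vectors that vary with the dataset.

*Lemma 5:* On $D$ consecutive layers, $[N,N;s,0,0]$ is rigid at cost $\kappa$ if
$$\kappa\le2d\le M\kappa,\qquad s\le10^{-4}\kappa,\qquad 2ds\le D\kappa .$$

The proof is in Appendix III. We now combine the three constructions.

*Lemma 6:* There are absolute constants $C_1,C_2$ with the following property. On $D\ge4$ consecutive layers, if $s\ge D$ and $2s/D+C_1D\le N$, then $[N,N;s,0,0]$ is rigid at a cost of at most $(2ds+C_2N)/D$.

*Proof:* Define the *waste* of $[p,q;s,f,g]$ at cost $\kappa$ as
$$D\kappa-s(p+q-2)-fp-gq .$$
It is additive under splitting of rows or columns. We must achieve waste $O(N)$.

Put $j=\lfloor s/D\rfloor-1$ and $\sigma=\lceil(s-jD)/2\rceil$, so that $D/2\le\sigma\le D$. Since $jD+2\sigma\in\{s,s+1\}$, it suffices to treat $jD+2\sigma$ full items. Put $q=10^4D+1$ and $p=N-2q$. For large enough $C_1$ we have $p\ge2j+2D+2$. Splitting rows and columns gives
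$$[p,p;jD,0,0],\qquad[2q,2q;2\sigma,0,0],\qquad[p,2q;0,2\sigma,jD],$$
and the transpose of the last block.

The first block has waste zero by *Lemma 3*.

The second splits into two copies of $[q,q;\sigma,0,0]$ and two of $[q,q;0,\sigma,\sigma]$. *Lemma 5*, with $q$ in place of $N$ and $\kappa=2\cdot10^4\sigma$, handles the former with waste zero. Here $q-1\le\kappa\le2(q-1)$, and we use $M\ge2$. *Lemma 4* handles the latter at a cost $\kappa=O(N)$, with waste at most $2\kappa+D=O(N)$.

In the third block, put $w=2\sigma+2$. Split off $2q-w$ columns $[p,1;0,0,jD]$, each with waste zero by (9). This leaves $[p,w;0,2\sigma,jD]$. Write $jD=u(D-1)+g$ with $0\le g<D-1$, so that $u\le2j$. Split off $u$ rows $[1,w;0,2\sigma,D-1]$.

Each of these rows is rigid at cost $w$: give every right item its own layer, and use (8) for the left items on the last layer. Its waste is 2. What remains is $[p-u,w;0,2\sigma,g]$, where $p-u\ge2D+2\ge w$. *Lemma 4* applies, again with cost and waste $O(N)$. ∎

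### C. Proof of Theorem 3

Say that a group of layers *carries* $s$ items if $[N,N;s,0,0]$ is rigid on it at a cost of at most $k$. If disjoint groups carry at least $R$ items in total, then by *Lemma 2*(a), (b),
$$[N,N;R,0,0]\ \text{ is rigid at cost }k\text{ on all layers.}\tag{11}$$
By *Proposition 2*, statement (11) for $R+1$ gives uniqueness for $R$.

Partition the layers into groups of two or three. By *Lemma 3*, they carry $jL$ items, where
$$j=\min\{\lfloor k/2d\rfloor,\lfloor d/2\rfloor\}.\tag{12}$$
Applied to $R+1$, this proves the statement about (6).

For (5), it suffices to prove (11) for $R\le\rho-C$ with $C$ large, and then to increase $C$ by one. The hypothesis gives $N^2>C$, $Mk\ge2d$, and
$$\frac{Lk}{2d}\ge R+C\Big(1+\frac L{2d}\Big).$$
If a group of $D$ layers carries $s$ items, call $Dk/2d-s$ its *loss*. It is enough to find a partition of the layers with total loss $O(1+L/N)$.

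*(i) The case $k\le2d$.* Use consecutive groups of $\lfloor10^{-4}d\rfloor$ layers, the last possibly smaller. By *Lemma 5*, a group of $D$ layers carries $\lfloor Dk/2d\rfloor$ items. There are $O(1+L/N)$ groups, each with loss less than one.

*(ii) The case $k>2d$.* Since $k\le d(d+2)$ and $d$ is large, the number (12) satisfies $j\ge k/4d$ and $j\ge k/2d-2$. The groups of two or three therefore suffice if $Lk\ge4dR$, and their total loss is always at most $2L$.

So assume $Lk<4dR$. Then
$$L\le8\,(1+L/N)\,R/N.\tag{13}$$
Indeed, if $k\ge N^2/2$ then $L\le8R/N$, and otherwise $R\ge N^2/2$.

Put $D_0=\lfloor(R-N)/(C_1d)\rfloor$. If $D_0<8$, then $R=O(N)$, and (13) shows that the loss $2L$ is $O(1+L/N)$. The same is true if $L<4$.

Otherwise, use $\lceil L/D_0\rceil$ consecutive groups of nearly equal sizes, all between 4 and $D_0$. Since $R/N=O(D_0)$, inequality (13) shows that there are $O(1+L/N)$ groups. For a group of size $D$, put $s=\lfloor(Dk-C_2N)/2d\rfloor$. Then
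$$\frac{2s}D+C_1D\le\frac kd+\frac{R-N}d=N .$$
If $s\ge D$, the group carries $s$ items by *Lemma 6*. If $s<D$, it carries $D$ items by (8) and *Lemma 2*(b), because $2d<k$ and $D\le R$. Each group thus has loss $O(1)$. ∎

## V. Discussion

### A. Comparison of generic bounds

For $N\ge3$ and $T\ge R$, *Theorem 2* gives
$$R_{\max}=N^2-1-\lfloor2(N-1)/M\rfloor .$$
Table II compares this with the values in [1], which were obtained by numerical rank tests and do not depend on $M$.

TABLE II. GENERIC BOUNDS ON $R$ FOR $T\ge R$

| $N$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| DC-CPD, [1, Th. 2] | 5 | 10 | 16 | 23 | 32 | 42 |
| Single CPD, $(N-1)^2$ [3] | 4 | 9 | 16 | 25 | 36 | 49 |
| *Theorem 2*, $M=2$ | 6 | 12 | 20 | 30 | 42 | 56 |
| *Theorem 2*, $M=3$ | 7 | 13 | 22 | 32 | 44 | 59 |
| *Theorem 2*, $M\ge2N-1$ | 8 | 15 | 24 | 35 | 48 | 63 |

If $R>N^2-N$, then for every vector $x$ and every $n$ there is a $y_n\ne0$ with $x\otimes y_n\in U_{mn}$. A test for a common rank-1 column space within one row of the grid then accepts every $x$. Thus the last two lines of Table II need the coupling in both modes.

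The assumption $N\ge3$ cannot be dropped. For $N=2$ and $R=3$, changes of basis and column scalings make all $A^{(m)}$ equal to one real matrix. Every $U_{mn}$ is then the space of symmetric matrices, and uniqueness fails for all $M$.

### B. Few slices

The larger gain is for $T<R$, where [1, Th. 2] does not apply. The first number in (2) depends on $M$ and $T$ only through $MT$, so additional datasets can replace time frames.

For $T=1$, each tensor is a matrix and has no unique decomposition of its own when $R\ge2$. Yet for $N=9$, $M=11$ and $T=1$, condition (6) gives uniqueness for 32 sources, while $\rho=33$. Positive definite source covariances form an open subset of the parameter space, so the sufficient conditions also hold generically for them.

### C. Complexity and limitations

The space $\mathcal N_\ell$ is the null space of a matrix with $\binom{N+\ell-1}{\ell}^{2M}$ columns. The algorithm is algebraic in the sense of [1], but it does not run in polynomial time at $\ell=N$. The method of [1] is much cheaper where it applies.

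*Theorem 3* concerns uniqueness only and gives no algorithm for $T<R$. Our constant $C$ is large, so (6) is the useful bound for small arrays. We leave the exact threshold for $T<R$ open.

## VI. Conclusion

Rank-1 detection on the whole grid yields uniqueness and algebraic computability of DC-CPD under a weaker condition than pairwise detection. For $N\ge3$ and $T\ge R$, this condition covers the entire range of generic uniqueness, namely $M(N^2-R)>2(N-1)$. For any number of slices, generic uniqueness holds up to the parameter count (2), apart from a number of sources bounded independently of $N$, $M$ and $T$.

## Appendix I: Proof of Lemma 1

The edges of $\Gamma$ with $\delta\in\{0,1\}$ form a Hamiltonian cycle, and those with $\delta\in\{2,3\}$ form another. So every cut has at least four edges. Since $\Gamma$ is $2d$-regular,
$$\text{a nonempty proper vertex set }S\text{ spans at most }d|S|-2\text{ edges.}\tag{14}$$

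The sheaf $\mathcal O_Z$ has a Koszul resolution with terms $\mathcal K_i=\bigoplus_{|F|=i}\mathcal O(-\deg F)$. Here $F$ runs over sets of edges, and $\deg F$ is the vector of vertex degrees of $F$. Recall that $\mathcal O(j)$ on $\mathbb P^d$ has only $H^0$ if $j\ge0$, only $H^d$ if $j<-d$, and no cohomology otherwise.

*(b)* Twist by a multidegree with entries at least $d$. All degrees in the resolution become at least $-d$. By the Künneth formula no term has higher cohomology, so taking global sections preserves exactness.

*(a)* Let $\mathcal L$ be the line bundle of bilinear forms in $(x_m,y_n)$. The forms of this type that vanish on $Z$ are spanned by the $k_{mn}$ given ones, provided that $H^{i-1}(\mathcal K_i\otimes\mathcal L)=0$ for all $i\ge2$.

Suppose that a set $F$ contributes to such a group, and let $S$ be the set of vertices of negative degree in $\mathcal L(-\deg F)$. The Künneth formula gives $|F|-1=d|S|$. Since $2\le|F|\le2Md$, the set $S$ is nonempty and proper. Outside $S$, only $V_m$ and $W_n$ can meet $F$, each at most once. By (14), $|F|\le d|S|$, a contradiction. This proves the statement about the span.

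For the statement about bases, we use [15, Th. 1.5]. Consider a general system of $\nu$ Laurent polynomials in $\nu$ variables with given supports. Suppose that the differences within the supports generate $\mathbb Z^\nu$, and that for $0<j<\nu$ those of any $j$ supports generate a lattice of rank greater than $j$. Then the monodromy group of the roots in the torus is the full symmetric group.

Our roots all lie in the torus, since $2Md$ general forms have no common root on a coordinate hyperplane, which has dimension $2Md-1$. The supports attached to an edge set with vertex set $S$ generate the coordinate lattice of rank $d|S|$. So (14) gives the hypotheses.

By analytic continuation, if one set of $N^2-k_{mn}$ roots of the general system gives independent matrices, then every such set does. ∎

## Appendix II: A System with Many Real Roots

Let $Mk=2d$ and $d\ge2$. We construct a real system with more than $R=(d+1)^2-k$ simple real roots. Real root counts play a similar role at the boundary rank in overcomplete independent component analysis [19].

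Write $x_m=(1,z_m)$ with $z_m\in\mathbb C^d$. A real system consists of $k$ real equations for each dataset $m$, and $k$ complex equations for each unordered pair $\{m,n\}$. The former are affine in $z_m$ and in $z_m^*$, and the latter are affine in $z_m$ and in $z_n^*$.

In each dataset, impose $|\zeta|^2=1$ and $\operatorname{Im}\zeta=0$ on $\lfloor k/2\rfloor$ coordinates $\zeta$. If $k$ is odd, then $M$ is even. In that case, pair the datasets. For one further coordinate $\zeta$, $\zeta'$ from the two members of each pair, impose $|\zeta|^2=1$, $\operatorname{Im}\zeta'=0$ and $\zeta=\zeta'^*$. The equations so far have $2^d$ simple solutions in the coordinates used.

Each dataset has $h=d-\lceil k/2\rceil$ coordinates left. The unused complex equations form a $2h$-regular multigraph on the datasets. Take each of them to be $\lambda(z_m)\mu(z_n)^*=0$, with general affine functions $\lambda,\mu$ of the remaining coordinates.

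Every orientation with all in-degrees equal to $h$ selects one vanishing factor per equation, and gives its own simple root. There are at least $2^h$ such orientations, because the multigraph decomposes into at least $h$ cycles. We obtain at least $2^{2d-\lceil k/2\rceil}$ roots. As $k\le d$, this exceeds $(d+1)^2-k$ unless $(d,k,M)=(2,1,4)$.

In that case $R=8$. Write $z_m=(u_m,v_m)$, and impose $\operatorname{Im}u_m=0$ and $v_m=u_{m+1}^*$. On each of the pairs $\{1,3\}$ and $\{2,4\}$, impose
$$\lambda(z_m)\mu(z_n^*)+\mathrm i\,\lambda'(z_m)\mu'(z_n^*)=0,$$
with general real affine functions.

This leaves four product equations in the real variables $u_1,\dots,u_4$. Of the 16 choices of factors, the four that use only two datasets give singular linear systems. The other 12 give distinct simple roots. ∎

## Appendix III: Proof of Lemma 5

Assume $s\ge1$, so that $N\ge5000$. Put full item $r$ at cell $(r,r)$. Its nontrivial unknowns multiply the $2d$ cells $(i,r)$ and $(r,i)$ with $i\ne r$, which we call the *cells of $r$*. A cell $(r,r')$ with $r\ne r'$ and $r,r'\le s$ is *shared* by two items.

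We construct linear maps $h_{mn}:\mathbb C^{N\times N}\to\mathbb C^\kappa$ with kernel $U_{mn}$. The values of these maps at a cell are its *labels*. We first prescribe labels that make (7) trivial to solve, and then realize them by passive items. Let $\phi_0,\dots,\phi_{\kappa-1}$ be a basis of $\mathbb C^\kappa$.

*(i) Prescribe the labels.* A *slot* is a pair $(\tau,u)$, where $\tau$ is one of the $D$ layers and $u\in\{0,\dots,\kappa-1\}$ is its *index*. Its *channel* is $(\delta,u)$, where $\delta$ is the offset of $\tau$.

List the $D\kappa\ge2ds$ slots lexicographically, and give the items successive intervals of $2d$ slots. The slots of an item have distinct channels, since $2d\le M\kappa$. They include every index, since $\kappa\le2d$. Their offsets form a cyclic interval $\Delta_r\subset\mathbb Z_M$ of length at most $2d/\kappa+2\le6d/\kappa$.

We match the cells of each item bijectively with its channels. First assign an index to each shared cell, so that the shared cells of any one item have distinct indices. A greedy choice works, because $\kappa\ge4s$. If the two owners have a common channel with that index, both match the cell to the same such channel. Otherwise each uses any of its channels with that index. Complete the bijections arbitrarily.

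For a cell with index $u$, let $\Delta$ be the union of the sets $\Delta_r$ of its one or two owners. For $n-m\in\Delta$, prescribe
$$h_{mn}(\text{cell})=\begin{cases}\phi_u&\text{if an owner matched the cell to }(n-m,u),\\0&\text{otherwise.}\end{cases}\tag{15}$$

Suppose that (15) holds, and set $c_{r,e}=0$ whenever $n-m\notin\Delta_r$. After applying $h_{mn}$, system (7) separates into one system for each index $u$, with disjoint sets of unknowns.

For fixed $u$, choose $c_{r,e}=1$ if $r$ owns the slot $(\tau,u)$, where $\tau$ is the layer of $e$, and $c_{r,e}=0$ otherwise. The equation of $e$ then contains only the unknown that the owner matched to this slot's channel. Indeed, if the two owners of a shared cell use different channels, then neither channel belongs to the other owner.

Every unknown occurs in one such equation, so all unknowns vanish. Generic coefficients with the allowed support do this for all $u$ at once.

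*(ii) Build stores and relays.* Put $w=\lfloor(N-s)/40\rfloor\ge N/50$. Identify $40w$ of the numbers $s+1,\dots,N$ with pairs $(\alpha,\xi)$, where $\alpha\in\{1,\dots,10\}$ is the *class* and $\xi\in\mathbb Z_{4w}$. Call the other numbers above $s$ *spare*. Since $100w\ge\kappa$, there is a list $\phi_{\alpha\beta z}$, with $1\le\alpha,\beta\le10$ and $0\le z<w$, that contains each basis vector once and is otherwise zero.

The cells $((\alpha,\xi),(\beta,\eta))$ with $\eta-\xi\in\{2z,2z+1\}$ are *stores*, with constant label $\phi_{\alpha\beta z}$. For fixed $(\alpha,\beta,z)$, they form a staircase connected by moves within rows and columns. As passive items, take the differences of successive cells along a spanning path. If the label is zero, also take the first cell itself.

A cell $((\alpha,\xi),(\beta,\eta))$ is a *column relay* if $\eta-\xi\in[2w,3w)$, and a *row relay* if $\eta-\xi\in[3w,4w)$. Cells in a spare row and a column $(\beta,\eta)$ are also column relays, and their transposes are row relays. Cells with two spare coordinates are passive items with label zero.

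A column $j$ of class $\beta$ has stores whose labels span $Q^\beta\triangleq\operatorname{span}_{\alpha,z}\phi_{\alpha\beta z}$, and $\sum_\beta Q^\beta=\mathbb C^\kappa$. A column relay $(i,j)$ can therefore receive any label in $Q^\beta$ that depends on $m$ alone. We use the passive item $(\varepsilon_i-v^{(m)})\otimes\varepsilon_j$, with $v^{(m)}$ supported on the stores of column $j$. Row relays likewise receive labels that depend on $n$ alone. Relays not used below receive label zero.

Each row $i>s$ has at least $w$ column relays in each column class. The transposed statement holds for row relays.

*(iii) Realize the prescribed labels.* Fix a cell of a full item, with its set $\Delta$. The set $\Delta-\Delta$ lies in three cyclic intervals of length at most $12d/\kappa$. We can thus color $\mathbb Z_M$ greedily with at most $36d/\kappa$ colors, so that the elements of each translate $m+\Delta$ have distinct colors.

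In a chosen row $i>s$, reserve for each color one column relay in each of the ten classes. Let $y^{(n)}$ be the sum of the ten unit vectors of the columns reserved for the color of $n$. For fixed $m$, different $n\in m+\Delta$ use different relays. Hence we can choose the relay labels so that
$$h_{mn}(\varepsilon_i\otimes y^{(n)})\ \text{ takes arbitrary prescribed values for all }(m,n)\text{ with }n-m\in\Delta.\tag{16}$$

For a cell $(i,r)$ with $r\le s<i$, use relays in row $i$ and the passive item $\varepsilon_i\otimes(\varepsilon_r+y^{(n)})$. Define the labels of the cell, for all $(m,n)$, by requiring $h_{mn}$ to vanish on this item. By (16), we can arrange (15). The cells $(r,i)$ are treated in the transposed way.

For a shared cell $(r,r')$, use relays in row $i=s+r$ and the passive item
$$(\varepsilon_r+\varepsilon_i)\otimes(\varepsilon_{r'}+y^{(n)}).$$
Apart from $(r,r')$ and the newly reserved relays, all cells of this item already have labels. So (16) again lets us arrange (15). Finally, the cells $(r,r)$ have label zero.

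Each row or column serves at most $2s$ cells. It therefore needs at most $72sd/\kappa\le0.0072N\le w$ relays per class, and these are available.

*(iv) Count the items.* Order the cells as they were introduced. Exclude the first cell of each of the $\kappa$ staircases with a nonzero label. Every other cell has one full or passive item that has a nonzero coefficient there and otherwise involves only earlier cells.

For every $(m,n)$, these $N^2-\kappa$ rank-1 matrices are therefore independent. They lie in the kernel of the surjective map $h_{mn}$, so they span it. Thus $\ker h_{mn}=U_{mn}$, and step (i) proves rigidity. ∎
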